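# When Do Instruments Reveal Where the Returns to Schooling Come From? Expiring Instruments and Continuation Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The return to an educational transition splits into a direct effect and continuation effects that run through later transitions. I determine when instrumental variables identify this decomposition in the presence of a persistent unobserved confounder. Say that an instrument *expires* if it shifts one transition but is excluded from a later instrumented one. With finitely many latent types and enough instrument values, the decomposition is generically identified if and only if the initial transition is instrumented and some instrument expires. The criterion covers every pattern of exclusion restrictions and any number of binary or categorical transitions. In particular, two instruments suffice however many transitions there are, while one does not, however rich it is. For $r$ types, binary transitions and transition-specific instruments, the exact requirement is $r+1$ instrument values at the initial transition and two at some later one. Sufficiency extends to continuous and multidimensional confounders under completeness and bridge conditions, without large instrument support or auxiliary measures of ability.

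*Keywords:* causal inference, mediation, instrumental variables, dynamic selection, education

## 1 Introduction

A high school diploma pays off partly in the labor market and partly by opening the way to college. Separating these payoffs is difficult because the same unobserved traits influence each transition and later earnings. The students who face each decision are therefore an increasingly selected group (Mare, 1980; Cameron and Heckman, 1998).

Building on Heckman, Humphries and Veramendi (2016, 2018), Opacic (2025) gives a nonparametric decomposition of the total effect into a direct effect and $K$ continuation effects. Its identification assumes that no transition is subject to unobserved confounding. Opacic names instrumental variable (IV) identification as a leading open problem, along with a general treatment of categorical transitions.

Conventional reasoning suggests that an IV approach needs an instrument for each of the $K+1$ endogenous transitions. To recover population effects, it would also seem to need instruments strong enough to push transition probabilities to zero or one. Few studies have such instruments.

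In this article, I show that when confounding comes from a persistent latent trait, identification turns on a different feature of the design. Some instrument must *expire*: it must shift an early transition and be excluded from a later transition that has another instrument. For example, a school-leaving law may shift graduation without shifting a given graduate's college decision, while tuition does shift that decision.

The article makes three contributions.

First, I prove that an instrument for the initial transition, together with an expiring instrument, identifies every component of the decomposition under explicit regularity conditions (Theorem 1). The two roles can be played by the same instrument. The components identified include those of transitions that have no instrument.

Second, I prove a converse (Theorem 2). For the finite-type models common in the schooling literature (Keane and Wolpin, 1997; Cameron and Heckman, 1998), this yields a necessary and sufficient criterion over all exclusion patterns, and an exact count of instrument values for transition-specific designs (Theorem 3).

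Third, I give a root-$N$ consistent estimator for the finite-type case that uses only least squares and one eigendecomposition (Theorem 4).

Section 2 presents the framework and the identification results, Section 3 the estimator, and Section 4 a numerical illustration. Section 5 concludes. Proofs are in the Supplemental Materials.

## 2 Monotonic Path-Specific Effects with Instruments

I hold baseline covariates fixed throughout. Counterfactual means can be averaged over them at the end.

### 2.1 A Single Intermediate Transition

Consider high school graduation followed by college attendance, and let $U$ be unobserved ability. One instrument, with values $v$, shifts the graduation probability $p_0(u,v)$. A second, with values $e$, shifts the attendance probability $p_1(u,e)$. A person ends at level $S=0$, $1$ or $2$ with probability $1-p_0$, $p_0(1-p_1)$ or $p_0p_1$, and then earns $Y=Y_S$.

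The argument has two steps. First, suppose that three transformations of earnings measure the same function of ability, so that $\mathbb E[b_s(Y_s)\mid U]=\varphi(U)$ for $s=0,1,2$. Moving people between levels then leaves the mean of $b_S(Y)$ unchanged, so this mean does not vary with the instruments. If the instruments are sufficiently relevant, the converse also holds. The data thus reveal which triples $(b_0,b_1,b_2)$ measure a common function $\varphi$, though not yet which function it is. For each such triple we learn

$$\mathbb E[\varphi(U)],\qquad \mathbb E[\varphi(U)p_0(U,v)],\qquad \mathbb E[\varphi(U)p_0(U,v)p_1(U,e)].$$

Second, fix $e$ and look for a function $\psi$ such that

$$\mathbb E[\psi(U)p_0(U,v)p_1(U,e)]=\mathbb E[\varphi(U)p_0(U,v)]\quad\text{for all }v.$$

Because $v$ is absent from $p_1$, the solution is $\psi=\varphi/p_1(\cdot,e)$. Starting at $\varphi=1$ and iterating gives every moment of $1/p_1(U,e)$. We obtain the distribution of the attendance propensity in the whole population, dropouts included, and can use that propensity as a label for ability.

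If $v$ may also enter $p_1$, the second step fails. A blend of two ability types then behaves like another admissible type, and the data cannot tell pure types from blends.

### 2.2 Generalization to $K$ Intermediate Transitions

Let $M_0=A$ be the initial transition and $M_1,\dots,M_K$ the later ones, each available only to those who completed its predecessor. Write $Y(\bar 1_k)$ for the outcome when the first $k$ transitions are set to one, and $Y(\bar 1_k,0)$ when the next is also set to zero. Following Opacic (2025), define

$$\tau_k=\mathbb E[Y(\bar1_{k+1})-Y(\bar1_k,0)],\qquad \Delta_k=\mathbb E[Y(\bar1_{k+1},0)-Y(\bar1_k,0)],$$

$$\pi_k=\mathbb E[M_k(\bar1_k)],\qquad \eta_k=\operatorname{cov}[M_k(\bar1_k),\,Y(\bar1_{k+1})-Y(\bar1_k,0)],$$

with $\Delta_K=\tau_K$. The decomposition into monotonic path-specific effects is

$$\tau_0=\Delta_0+\sum_{k=1}^K\theta_k,\qquad \theta_k=\Big(\prod_{i=1}^k\pi_i\Big)\Delta_k+\Big(\prod_{i=1}^{k-1}\pi_i\Big)\eta_k. \tag{1}$$

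I call $C=\tau_0-\Delta_0=\mathbb E[Y(1)-Y(1,0)]$ the *total continuation effect*.

To accommodate categorical transitions and finite-valued intermediate confounders, I arrange the possible histories in a finite tree, as in Robins (1986). The root is $A$, and the branch $A=0$ ends in a leaf $\ell_0$. Every other internal node is a later transition or an intermediate confounder, with one child for each of its two or more values. Each later transition has a child that represents stopping, and this child is a leaf. Every path with $A=1$ contains a later transition.

Each internal node $n$ carries a potential choice $M_n$ among its children, and each leaf $\ell$ carries an integrable potential outcome $Y_\ell$. Following the potential choices from the root leads to the observed leaf $S$, and $Y=Y_S$.

The instruments form a vector $W$ whose support is a product of sets, each with at least two values. A *design* assigns to each transition $n$ the set $I_n$ of instruments allowed to shift it. A node is *instrumented* if $I_n\neq\emptyset$. Confounder nodes are uninstrumented. I assume that there is a latent variable $U$, with law $\nu$ on a standard Borel space, satisfying three conditions.

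**Assumption 1 (Latent sequential ignorability).** Given $(U,W)$, the potential choices on any one root-to-leaf path and the potential outcome at its leaf are mutually independent.

**Assumption 2 (Exclusion).** $U$ is independent of $W$. The probability $p_n(c\mid u,w)=\Pr(M_n=c\mid U=u,W=w)$ depends on $w$ only through the instruments in $I_n$. The conditional law $F_\ell(\cdot\mid u)$ of $Y_\ell$ does not depend on $w$.

**Assumption 3 (Positivity).** All $p_n(c\mid u,w)$ exceed some $\epsilon>0$.

Assumption 1 is sequential ignorability with $(U,W)$ added to the conditioning set. No index structure or monotone response to the instruments is imposed.

Call $\mathfrak S=(\nu,p,F)$ a *structure*. Together with the law of $W$, it determines every term in (1). Indeed, each counterfactual mean is a sum over leaves of expectations that involve a single path, and these factorize under Assumption 1. The same holds for $\mathbb E[\mathbf 1\{M_k(\bar 1_k)=c\}Y(\bar1_k,c')]$. The structure therefore also determines each category-specific covariance in the categorical version of (1) (Opacic, 2025, Supplement I).

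For a node $n$, multiply the probabilities of the steps leading from the root to $n$. Let $\alpha_n(u,w)$ collect the factors from instrumented nodes and $\beta_n(u)$ those from uninstrumented nodes. The observed law is

$$\Pr(S=\ell,\,Y\in B\mid W=w)=\int\alpha_\ell(u,w)\,\beta_\ell(u)\,F_\ell(B\mid u)\,d\nu(u). \tag{2}$$

Two structures obeying the design are *equivalent* if (2) agrees for all $\ell$, $B$ and $w$. This is equality of the observed distributions when $W$ is discrete or $p$ is continuous in $w$.

**Definition.** An instrument $V$ *expires at* node $j$ if $j$ is instrumented, $V\notin I_j$, and $V\in I_i$ for some ancestor $i$ of $j$.

Table 1 previews the criterion for two transitions. In its last row, students anticipate the college instrument when deciding whether to finish high school.

*Table 1. Generic identification with finitely many types and enough instrument values.*

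| Shifts graduation | Shifts attendance | An instrument expires | Decomposition identified |
|---|---|---|---|
| $V$ | none | no | no |
| none | $V'$ | no | no |
| $V$ | $V$ | no | no |
| $V$ | $V,V'$ | no | no |
| $V$ | $V'$ | yes | yes |
| $V,V'$ | $V'$ | yes | yes |

### 2.3 A Comparison with Conventional IV and Latent Variable Analysis

Heckman and Navarro (2007) and Heckman et al. (2016) identify dynamic treatment effects in index models using regressors with large support at each stage. Heckman et al. (2018) use auxiliary measurements of latent abilities. Han (2021) avoids large support through rank similarity and additional variables that shift outcomes but not treatments. Michael et al. (2024) use an instrument in every period and restrict how the confounder modifies its effect. Lee and Salanié (2018), Mountjoy (2022), and Sojitra and Syrgkanis (2024) identify effects for marginal or complier groups.

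My assumptions are not nested with these. I require a persistent confounder that shows up in both earnings and responses to the instruments. In return, two instruments of limited range identify population effects for all transitions. To my knowledge, no earlier work characterizes the exclusion patterns that identify (1).

The proofs draw on three established ideas:

- Recovering a latent variable from conditionally independent signals underlies Hu and Schennach (2008), Allman, Matias and Rhodes (2009), and Deaner (2023). Kasahara and Shimotsu (2009) use covariate variation in this way for panels of repeated choices. Here each person is observed at only one leaf, so types must also be matched across leaves.
- Condition R4 below is a bridge condition of the kind used in proximal inference (Miao, Geng and Tchetgen Tchetgen, 2018).
- The converse remixes latent types, as in Henry, Kitamura and Salanié (2014). A design with no expiring instrument resembles a game with perfect recall. The remixed types remain admissible for the reason behind Kuhn's (1953) theorem on mixed and behavioral strategies.

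### 2.4 Identification

Suppose that the root is instrumented, and fix an instrument $V$ that expires at a node $j$. Write $w=(v,e)$, where $e$ collects the other instruments.

Retain one child at each uninstrumented node and all children at each instrumented node. I call the set $\sigma$ of leaves still reachable from the root a *slice*. By induction from the leaves, every reachable node $n$ satisfies

$$\alpha_n=\sum_{\ell\in\sigma,\ \ell\succeq n}\alpha_\ell,\qquad\text{and in particular}\qquad\sum_{\ell\in\sigma}\alpha_\ell=1, \tag{3}$$

where $\ell\succeq n$ means that $\ell$ equals or descends from $n$.

Let $\mathcal Q$ be the family of functions $u\mapsto1/p_j(c\mid u,w)$, indexed by $(c,w)$. A *monomial* is a finite product of members of $\mathcal Q$, including the empty product $1$. A function is *recoverable at* $\ell$ if it equals $\beta_\ell(u)\,\mathbb E[b(Y_\ell)\mid U=u]$ for some $b$ with $\mathbb E|b(Y_\ell)|<\infty$. Equalities between functions of $u$ are understood $\nu$-almost everywhere.

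A structure is *regular* if it meets four conditions.

- **R1 (Joint relevance).** For every slice $\sigma$ and all $x_\ell\in L^1(\nu)$, if $\sum_{\ell\in\sigma}\int x_\ell\,\alpha_\ell(\cdot,w)\,d\nu$ does not depend on $w$, then the $x_\ell$ coincide.
- **R2 (Relevance of $V$).** For every $e$ and $x\in L^1(\nu)$, if $\int x\,\alpha_j(\cdot,v,e)\,d\nu=0$ for all $v$, then $x=0$.
- **R3 (Separation).** Countably many members of $\mathcal Q$ jointly distinguish all values of $U$.
- **R4 (Informative outcomes).** Every monomial is recoverable at every leaf.

When $U$ takes finitely many values, or *types*, these become elementary conditions. R1 says that, in each slice, the constant function and the functions $\alpha_\ell(u,\cdot)$ with $\ell\ne\ell_0$ are linearly independent. R2 is a rank condition, and R3 says that no two types behave identically at $j$. R4 holds if the types' outcome distributions are linearly independent at each leaf.

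**Theorem 1 (Sufficiency).** *Suppose that the root is instrumented and $V$ expires at $j$. Let $\mathfrak S$ be regular, and let $\mathfrak S'$ be equivalent to it. Assume either that*

*(a) $\mathfrak S'$ is regular, or that*

*(b) $\mathfrak S$ has $r<\infty$ types and $\mathfrak S'$ has at most $r$.*

*Then the two structures coincide up to a relabeling of $U$. In particular, they agree on every component of (1) and of its categorical version.*

The theorem places no parametric restriction on either structure. Its conditions hold in the familiar sequential logit model with a continuous ability factor. Call a design *transition-specific* if each $M_k$ has at most one instrument, which enters no other transition. Let $\Lambda$ be the logistic function.

**Proposition 1.** *Consider binary transitions and a transition-specific design. Suppose that:*

- *$U$ has any distribution on a bounded interval, and every node follows a logit or multinomial logit model with indices affine in $U$;*
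- *the graduation probability is $\Lambda(v+\lambda U)$, where $\lambda\ne0$ and $v$ ranges over a bounded interval, however short;*
- *each later instrument is binary and shifts its transition's intercept by a nonzero amount, and at some later instrumented node $j$ the coefficient on $U$ is nonzero;*
- *$Y_\ell=a_\ell+\kappa_\ell U+\varepsilon_\ell$, with $\kappa_\ell\neq0$ and $\varepsilon_\ell$ normal and independent of $U$.*

*Then the structure is regular.*

The next result shows that rich instruments and informative outcomes cannot substitute for expiry. For a function $x$ of $u$, write $\bar x=\int x\,d\nu$.

**Theorem 2 (Necessity of expiry).** *Suppose that the root is instrumented and no instrument expires. For any structure $\mathfrak S$ and all small $t\ge0$, the formulas*

$$\alpha_n^t=\frac{\alpha_n-t\bar\alpha_n}{1-t},\qquad \beta_n^t=(1-t)\beta_n+t\bar\beta_n,\qquad \beta_\ell^tF_\ell^t=(1-t)\beta_\ell F_\ell+t\,\overline{\beta_\ell F_\ell} \tag{4}$$

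*define an equivalent structure $\mathfrak S^t$ with the same latent law. It satisfies R1 if $\mathfrak S$ does. If constants are recoverable at a leaf under $\mathfrak S$, the two structures have the same recoverable functions there.*

*If $\nu$ is not a point mass, the total continuation effect varies with $t$ for a dense set of structures with latent law $\nu$.*

Density refers to uniform distance for $p$ and uniform total variation distance for $F$.

For finitely many types, the two theorems combine into a complete criterion. Fix $r\ge2$. Let $W$ have finite support, and let $Y$ take finitely many values, at least $r$ of them. Structures with $r$ types and positive probabilities form an open set in a Euclidean space, and "almost every" refers to Lebesgue measure on it. A quantity is *identified at* $\mathfrak S$ if it has the same value in all equivalent structures with at most $r$ types.

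Let $m+1$ be the size of the largest slice. For binary transitions, $m$ is the largest number of instrumented transitions on a path. Let $d_0$ be the number of joint values of the root's instruments, with $d_0=1$ if there are none.

**Theorem 3 (Complete criterion).**

*(a) If the root is instrumented, some instrument expires, and each instrument takes at least $rm+1$ values, then the whole decomposition is identified at almost every structure.*

*(b) If no instrument expires, or if $d_0\le r$, then $C$ is unidentified at almost every structure.*

*(c) Consider binary transitions and a transition-specific design in which the instrument for $M_k$ takes $d_k$ values, with $d_k=1$ if there is none. The decomposition is identified at almost every structure if and only if*

$$d_0\ge r+1\qquad\text{and}\qquad\max_{1\le k\le K}d_k\ge2.$$

The requirement in (c) does not grow with $K$. With two types, a three-valued instrument for graduation and a binary instrument for attendance also identify the pathways through BA completion and graduate school.

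## 3 Estimation

Suppose that the structure is regular with $r$ types and that $W$ has finite support. The outcome may be continuous. At each leaf, choose a row vector $h_\ell(y)$ of $r$ bounded functions such that the $r\times r$ matrix $H_\ell$ with rows $\nu(u)\beta_\ell(u)\mathbb E[h_\ell(Y_\ell)\mid U=u]$ is invertible. Such functions exist because R3 and R4 make the types' outcome distributions linearly independent.

Let $D_\ell$ be the matrix with rows $\mathbb E[h_\ell(Y)\mathbf 1\{S=\ell\}\mid W=w]$. Regard $\alpha_n$ as a matrix with rows $w$ and columns $u$, and put $H=H_{\ell_0}$. The estimator applies the following steps to sample cell means.

1. **Match types across leaves.** For each slice, set $G_{\ell_0}$ to the identity matrix and solve $\sum_{\ell\in\sigma}D_\ell G_\ell=\mathbf 1\gamma$ by least squares for the other matrices $G_\ell$ and a row vector $\gamma$. For each node $n$, fix a slice in which it is reachable and set $L_n=\sum_{\ell\in\sigma,\,\ell\succeq n}D_\ell G_\ell$.
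2. **Separate the types.** For each child $c$ of $j$ and each $e$, regress $L_c$ on $L_j$ using the rows with that value of $e$. Take a fixed linear combination of the coefficient matrices. Its right eigenvectors $x$, scaled so that $\gamma x=1$, estimate the columns of $H^{-1}$.
3. **Recover the structure.** Set $\alpha_n=L_nH^{-1}$. Regress $\Pr(S=\ell\mid w)$ and $\mathbb E[Y\mathbf 1\{S=\ell\}\mid w]$ on $\alpha_\ell$. The coefficients estimate $\nu(u)\beta_\ell(u)$ and $\nu(u)\beta_\ell(u)\mathbb E[Y_\ell\mid U=u]$.
4. **Compute the decomposition.** Obtain $\nu$, $p$ and the outcome means from sums and ratios of these quantities. Evaluate (1) using the empirical law of $W$.

**Theorem 4.** *Suppose that the data are $N$ independent and identically distributed observations with $\mathbb E[Y^2]<\infty$. For almost every choice of weights in Step 2, the estimated components are jointly $\sqrt N$-consistent and asymptotically normal.*

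## 4 A Numerical Illustration

Consider two equally common types, one intermediate transition and a binary outcome. The two instruments are independent and uniform on three and two values. The structure in Table 2 is regular.

*Table 2. A two-type population.*

| Type | Graduation, $v=1,2,3$ | Attendance, $e=0,1$ | Mean outcome, $S=0,1,2$ |
|---|---|---|---|
| Low | .4, .6, .8 | .1, .3 | .2, .3, .5 |
| High | .6, .9, .9 | .6, .8 | .5, .7, .8 |

Table 3 reports population values. An analyst who observes both instruments recovers the truth. An analyst who observes only the first faces types with attendance probabilities .2 and .7, and Theorem 2 applies. Negative values of $t$ are also admissible here as long as all probabilities stay in $(0,1)$.

*Table 3. The decomposition under different information.*

| Analysis | $\tau_0$ | $\Delta_0$ | $\theta_1$ | Share via college |
|---|---|---|---|---|
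| Both instruments (truth) | .205 | .150 | .055 | 27% |
| First instrument only, $t=-1/5$ | .205 | .207 | −.002 | −1% |
| First instrument only, $t=1/4$ | .205 | .105 | .100 | 49% |
| No instruments, ignoring $U$ | .286 | .133 | .152 | 53% |

With one instrument, the data do not determine even the sign of the continuation effect. Adding a binary college instrument determines it exactly, although every transition probability in Table 2 lies between .1 and .9.

## 5 Conclusion

I have characterized the instrument designs that identify direct and continuation effects under persistent unobserved confounding. The initial transition needs an instrument, and some instrument must be excluded from a later instrumented transition. If an early reform may also shift every later decision, an analyst may be unable to recover the decomposition even with an instrument at each stage. If one such exclusion is credible, two instruments can suffice.

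Several limitations remain. With continuous $U$, identification holds within the class of regular structures, and I give no estimation rates. The count $rm+1$ in Theorem 3(a) is only sufficient; I establish the exact count for binary, transition-specific designs. Finally, R1 requires the confounder to matter already at the initial transition. Unobserved confounders that first arise in college call for further work.

## Supplemental Materials

### A Proof of Theorem 1

Primes mark objects belonging to $\mathfrak S'$. Since the root is instrumented, every slice contains $\ell_0$ and at least one other leaf. Every node is reachable in some slice. Applying R1 with all but one of the $x_\ell$ equal to zero therefore gives, for each leaf,

$$\int x\,\alpha_\ell(\cdot,w)\,d\nu=0\text{ for all }w\quad\Longrightarrow\quad x=0. \tag{5}$$

I first prove case (a).

**Step 1: matching across leaves.** Fix a monomial $\varphi$. By R4, choose $b_\ell$ with $\beta_\ell\int b_\ell\,dF_\ell=\varphi$, and set $x'_\ell=\beta'_\ell\int b_\ell\,dF'_\ell$.

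The quantity $\mathbb E[|b_\ell(Y)|\mathbf 1\{S=\ell\}\mid W=w]$ is finite and is the same in both structures. Since $\alpha'_\ell$ is bounded below, $x'_\ell\in L^1(\nu')$. By (2),

$$\int\varphi\,\alpha_\ell(\cdot,w)\,d\nu=\int x'_\ell\,\alpha'_\ell(\cdot,w)\,d\nu'\quad\text{for all }w. \tag{6}$$

Sum (6) over a slice. By (3), the left side becomes $\int\varphi\,d\nu$, which does not depend on $w$. R1 for $\mathfrak S'$ implies that the $x'_\ell$ in the slice coincide. All slices contain $\ell_0$, so all the $x'_\ell$ equal one function, which I denote by $\Phi\varphi$.

By (5) for $\mathfrak S'$, $\Phi\varphi$ is the unique solution of (6) at $\ell_0$. It therefore does not depend on the choice of the $b_\ell$. Since $\beta_{\ell_0}=\beta'_{\ell_0}=1$, taking $b_{\ell_0}=1$ gives $\Phi1=1$. Summing (6) as in (3) yields, for every node $n$ and every $w$,

$$\int\varphi\,\alpha_n(\cdot,w)\,d\nu=\int(\Phi\varphi)\,\alpha'_n(\cdot,w)\,d\nu'. \tag{7}$$

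**Step 2: using expiry.** Fix a child $c$ of $j$ and a value $e$. The functions $p=p_j(c\mid\cdot,v,e)$ and $p'=p'_j(c\mid\cdot,v,e)$ do not depend on $v$. Since $j$ is instrumented, $\alpha_c=p\,\alpha_j$ and $\alpha'_c=p'\alpha'_j$.

Apply (7) to $\varphi$ at $j$ and to the monomial $\varphi/p$ at $c$. The two left sides are equal, so

$$\int\big[\Phi\varphi-p'\,\Phi(\varphi/p)\big]\,\alpha'_j(\cdot,v,e)\,d\nu'=0\quad\text{for all }v.$$

R2 for $\mathfrak S'$ gives $\Phi(\varphi/p)=(\Phi\varphi)/p'$. By induction from $\Phi1=1$, the map $\Phi$ sends each monomial to the monomial of $\mathfrak S'$ with the same indices.

**Step 3: the latent law and the instrumented transitions.** By R3, choose countably many indices $(c,w)$ that distinguish latent values in both structures. Let $Q(u)$ and $Q'(u')$ be the corresponding sequences of reciprocal probabilities. They take values in a common compact cube $[1,1/\epsilon]^{\mathbb N}$.

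At the root, (7) says that $Q(U)$ and $Q'(U')$ have the same mixed moments. By the Stone–Weierstrass theorem, they have the same law.

An injective Borel map between standard Borel spaces is a Borel isomorphism onto its image (the Lusin–Souslin theorem). We may therefore relabel $U$ as $Q(U)$ and $U'$ as $Q'(U')$, so that $\nu=\nu'$. Equation (7) now says that $\alpha_n(\cdot,w)-\alpha'_n(\cdot,w)$ is orthogonal to every polynomial in the coordinates. These polynomials are dense in $L^2(\nu)$, so $\alpha_n=\alpha'_n$. At each instrumented node, $p_n(c\mid\cdot)=\alpha_c/\alpha_n$ thus agrees across the structures.

**Step 4: the remaining nodes and the outcomes.** Equations (2) and (5) now give $\beta_\ell F_\ell(B\mid\cdot)=\beta'_\ell F'_\ell(B\mid\cdot)$ for every $B$. Taking $B$ to be the whole outcome space gives $\beta_\ell=\beta'_\ell$. Letting $B$ range over a countable generating algebra gives $F_\ell=F'_\ell$.

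At an uninstrumented node, $\beta_n$ is the sum of $\beta_c$ over its children. At an instrumented node, it equals $\beta_c$ for any child. Working up from the leaves gives $\beta_n=\beta'_n$ everywhere. Hence $p_n(c\mid\cdot)=\beta_c/\beta_n$ also agrees at uninstrumented nodes. This proves (a).

**Case (b).** The argument above used only R1–R3 for $\mathfrak S'$, so it suffices to derive these. Let $\mathfrak S'$ have $r'\le r$ types. By R3 and polynomial interpolation, the monomials span all functions of the $r$ types of $\mathfrak S$.

Equation (6) requires no regularity of $\mathfrak S'$. It shows that each $\alpha_\ell(u,\cdot)$ lies in the span of the functions $\alpha'_\ell(u',\cdot)$. Over a slice $\sigma$, the unprimed functions span a space of dimension $r(|\sigma|-1)+1$, by R1 and (3). By (3), the primed space is spanned by the constant and the $r'(|\sigma|-1)$ functions with $\ell\ne\ell_0$. Hence $r'=r$ and these spanning functions are independent. This is R1 for $\mathfrak S'$, so Step 1 applies.

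For each $e$, equation (7) at $j$ shows that the span of the functions $v\mapsto\alpha'_j(u',v,e)$ contains that of the functions $v\mapsto\alpha_j(u,v,e)$. The latter has dimension $r$ by R2. Thus $\mathfrak S'$ satisfies R2, and Step 2 applies.

Finally, choose indices that distinguish the types of $\mathfrak S$. The moment argument in Step 3 shows that $Q'(U')$ has the law of $Q(U)$, which has $r$ atoms. So $Q'$ is injective and R3 holds for $\mathfrak S'$. ∎

### B Proof of Theorem 2

**The formulas define a structure.** Positive arrays $(\alpha_n,\beta_n)$ arise from node probabilities exactly when both equal one at the root and, with $c$ ranging over the children of $n$,

- $\alpha_n=\sum_c\alpha_c$ and $\beta_c=\beta_n$ at instrumented nodes;
- $\beta_n=\sum_c\beta_c$ and $\alpha_c=\alpha_n$ at uninstrumented nodes.

The maps in (4) preserve these relations. For small $t$, Assumption 3 keeps all entries uniformly positive. Each $F_\ell^t(\cdot\mid u)$ is a mixture of probability measures.

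It remains to check the design. Let $n$ be instrumented. Since no instrument expires, $I_i\subseteq I_n$ for every ancestor $i$. Hence $\alpha_n$, $\alpha_c$ and their averages over $u$ depend only on the instruments in $I_n$. So does $p_n^t(c\mid\cdot)=\alpha_c^t/\alpha_n^t$.

**Equivalence.** For bounded $a$ and integrable $x$,

$$\int\frac{a-t\bar a}{1-t}\,\big[(1-t)x+t\bar x\big]\,d\nu=\int ax\,d\nu.$$

Taking $a=\alpha_\ell(\cdot,w)$ and $x=\beta_\ell F_\ell(B\mid\cdot)$ shows that (2) is unchanged.

**Preserved conditions.** We have $\int x\,\alpha_\ell^t\,d\nu=(1-t)^{-1}\int(x-t\bar x)\,\alpha_\ell\,d\nu$, and the map $x\mapsto x-t\bar x$ is injective. Thus R1 carries over. The recoverable functions at a leaf are transformed by $x\mapsto(1-t)x+t\bar x$, which maps any linear space containing the constants onto itself.

**The continuation effect moves.** Let $C(t)$ be its value under $\mathfrak S^t$. I first construct a structure $\mathfrak S^*$ with latent law $\nu$ and $\dot C(0)\ne0$, where the dot denotes the derivative in $t$.

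Choose a node $n$ that is the first later transition on its path, and let $\ell^*$ be its stopping leaf. Let all probabilities be free of $w$, and let those at confounder nodes also be free of $u$. Then $\beta_n$ is a positive constant. Give every leaf other than $\ell^*$ one common outcome law, with mean $\mu^*$. Give $\ell^*$ the mean $\mu^*+\mu(u)$.

Write $p_0$ for the graduation probability, $q$ for the stopping probability at $n$, and $p_1=1-q$. The transformation (4) leaves $\beta_n$ and the common outcome law unchanged, so

$$C(t)=-\beta_n\int p_1^t\,\mu^t\,d\nu.$$

Choose a set $G$ with $\nu(G)=\rho\in(0,1)$. Set $p_0=p_1=1/4$ on $G$ and $p_0=p_1=3/4$ elsewhere. Let $\mu$ be a small nonzero multiple of $\mathbf 1_G$.

If $n$ is instrumented, then $p_1^t=(p_0p_1-t\,\overline{p_0p_1})/(p_0-t\bar p_0)$ and $\mu^t=(1-t)\mu+t\bar\mu$. Therefore

$$\dot C(0)=-\beta_n\int\mu\left[\frac{p_1\bar p_0-\overline{p_0p_1}}{p_0}+\bar p_1-p_1\right]d\nu.$$

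On $G$, the bracket equals $-(1-\rho)$.

If $n$ is uninstrumented, then $q^t=(1-t)q+t\bar q$ and $q^t\mu^t=(1-t)q\mu+t\,\overline{q\mu}$. Writing $p_1^t\mu^t=(1/q^t-1)\,q^t\mu^t$ gives

$$\dot C(0)=-\beta_n\int q\mu\left[\overline{(1/q)}-\frac{\bar q}{q^2}\right]d\nu.$$

On $G$, the bracket equals $32(1-\rho)/9$. In both cases $\dot C(0)\ne0$.

Now take any $\mathfrak S$ with latent law $\nu$, and average its $(p,F)$ with those of $\mathfrak S^*$, placing weight $s$ on the latter. The resulting $\dot C(0)$ is built from integrals of rational expressions in $s$ whose denominators are uniformly bounded away from zero near $[0,1]$. It is therefore analytic there. It is nonzero at $s=1$, so it has only finitely many zeros in $[0,1]$. Taking $s$ small proves density. ∎

### C Proofs of Proposition 1 and Theorem 3

**Lemma 1.** *Consider binary transitions and a transition-specific design in which the root and a later node $j$ are instrumented. Let $p_0(u,v)$ be the graduation probability. Suppose that*

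*(i) for $x\in L^1(\nu)$, $\int x\,p_0(\cdot,v)\,d\nu$ is constant in $v$ only if $x=0$; and*

*(ii) at each later instrumented node, there are two instrument values whose continuation probabilities differ for almost every $u$.*

*Then R1 and R2 hold, with $V$ the root's instrument.*

*Proof.* The instrumented nodes reachable in a slice lie on one path. Let their continuation probabilities be $p_0,\dots,p_k$. Let $x_0,\dots,x_k$ be the functions attached to their stopping leaves, and $x_{k+1}$ the function attached to the remaining leaf. With $y_i=x_{i+1}-x_i$,

$$\sum_{\ell\in\sigma}x_\ell\alpha_\ell=x_0+p_0\,(y_0+y_1p_1+\dots+y_kp_1\cdots p_k).$$

If the integral is constant in $w$, then (i) makes the expression in parentheses vanish for every $e$. Varying only the instrument of the last node gives $y_k=0$, by (ii) and positivity. Repeating this gives $y_{k-1}=\dots=y_0=0$, which is R1.

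R2 follows from (i), because $\alpha_j$ is $p_0$ times a positive factor free of $v$. ∎

**Proof of Proposition 1.** The function $v\mapsto\int x(u)\Lambda(v+\lambda u)\,d\nu$ is real analytic. If it is constant on an interval, its derivative vanishes on $\mathbb R$. That derivative is the convolution of the logistic density with the image of the signed measure $x\,d\nu$ under $u\mapsto-\lambda u$. The Fourier transform of the logistic density has no zeros, so $x=0$. This is condition (i). Condition (ii) follows from the nonzero intercept shifts, so Lemma 1 gives R1 and R2.

R3 holds because $p_j$ is strictly monotone in $u$.

For R4, the reciprocal of a logit or multinomial logit probability is a finite sum of exponentials in $u$. Hence, for each monomial $\varphi$, the ratio $\varphi/\beta_\ell$ is a linear combination of functions $\exp(su)$. Each of these is a constant multiple of $\mathbb E[\exp(sY_\ell/\kappa_\ell)\mid U=u]$. ∎

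**Proof of Theorem 3(a).** By Theorem 1(b), it suffices to show that almost every structure is regular. Regularity follows from finitely many rank conditions and inequalities between parameters. Each holds off the zero set of a polynomial, so it suffices to satisfy each one separately at some parameter value.

For R1, label $rm+1$ values of each instrument by $1,\dots,rm+1$, and consider the points $w^{(a)}=(a,\dots,a)$. At every instrumented node, the probabilities at different pairs $(u,w^{(a)})$ are separate parameters. Thus $(\alpha_\ell(u,w^{(a)}))_{\ell\in\sigma}$ can be any positive probability vector, independently for each $(u,a)$. The $r(|\sigma|-1)\le rm$ vectors with $\ell\ne\ell_0$ therefore vary freely in an open set. They can be chosen so that, together with the constant vector, they are linearly independent.

For R2, fix $e$ and an ancestor $i$ of $j$ with $V\in I_i$. Make all other node probabilities constant. Then $\alpha_j(u,v,e)$ is proportional to a probability at $i$ that is unrestricted in $(u,v)$. This matrix can have rank $r$.

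R3 holds when one probability at $j$ differs across all types. R4 holds when each matrix $F_\ell$ has rank $r$, which is possible because $Y$ takes at least $r$ values.

**Proof of Theorem 3(b).** Suppose first that the root is instrumented and no instrument expires. The derivative $\dot C(0)$ in Supplement B is a rational function of the parameters. It is nonzero at $\mathfrak S^*$, whose outcome laws can be given full support. Hence it is nonzero almost everywhere, and Theorem 2 supplies equivalent $r$-type structures with different values of $C$.

Now suppose that $d_0\le r$, which includes an uninstrumented root. Let $P$ be the $d_0\times r$ matrix with entries $\nu(u)(1-p_0(u,w))$. Almost everywhere it has rank $d_0$, so $Px=\mathbf 1$ for some $x$. With $\delta=(1,-1,0,\dots,0)^\top$, define

$$\nu^t=\nu+t\delta,\qquad p_0^t(u,w)=\frac{\nu(u)\,p_0(u,w)}{\nu^t(u)},\qquad F_{\ell_0}^t=(\mathrm{Id}+t\,x\delta^\top)^{-1}F_{\ell_0},$$

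where $F_{\ell_0}$ has one row per type. Leave everything else unchanged.

Since $\delta^\top\mathbf 1=0$, the rows of $F^t_{\ell_0}$ sum to one. All probabilities remain positive for small $t$. The product $\nu^tp_0^t$ is unchanged, so (2) is unchanged at every leaf other than $\ell_0$. At $\ell_0$,

$$P^t=P+t\mathbf 1\delta^\top=P(\mathrm{Id}+t\,x\delta^\top),\qquad\text{so}\qquad P^tF_{\ell_0}^t=PF_{\ell_0}.$$

The structures are therefore equivalent.

The type-specific continuation effects $C_u$ involve neither $p_0$ nor $F_{\ell_0}$. Hence $C$ changes by $t(C_1-C_2)$. The difference $C_1-C_2$ is a nonzero polynomial in the parameters, so it is nonzero almost everywhere.

**Proof of Theorem 3(c).** If either inequality fails, part (b) applies. If both hold, the root's instrument expires. Condition (i) of Lemma 1 asks that the constant vector and the $r$ vectors $p_0(u,\cdot)$ be linearly independent, which holds almost everywhere because $d_0\ge r+1$. Condition (ii), R3 and R4 also hold almost everywhere. Theorem 1(b) completes the proof. ∎

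### D Proof of Theorem 4

Consider the procedure at the population cell means. By (2), $D_\ell=\alpha_\ell H_\ell$.

In Step 1, the regressors are $\mathbf 1$ and the columns of $D_\ell$ for $\ell\in\sigma\setminus\{\ell_0\}$. They have full column rank by R1. By (3), the unique solution is $G_\ell=H_\ell^{-1}H$ and $\gamma=\mathbf 1^\top H$. Hence $L_n=\alpha_nH$.

In Step 2, the regressors have full column rank by R2. The coefficient matrices are

$$H^{-1}\operatorname{diag}\big(p_j(c\mid\cdot,e)\big)H.$$

By R3, almost every linear combination of them has distinct real eigenvalues. Its eigenvectors are the columns of $H^{-1}$, and the identity $\gamma H^{-1}=\mathbf 1^\top$ fixes their scale.

In Step 3, each $\alpha_\ell$ has full column rank by (5), and (2) gives the stated coefficients. The recursion in Step 4 of Supplement A then yields $\nu\beta_n$ at every node, and so $\nu$ at the root. All denominators are positive.

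Least squares with full column rank, the normalized eigenvectors of simple eigenvalues, and ratios with nonzero denominators are smooth near these population values. The components of (1) do not depend on how the types are ordered. The estimator is therefore locally a smooth function of finitely many sample means, and it equals the true decomposition at their expectations. The central limit theorem and the delta method give the result. ∎
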